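# The capacity overload threshold of timetable-based railway network design on arborescences with a common origin

Claude

*Autonomous unpublished manuscript*

**Abstract.** Railway infrastructure is increasingly planned for a long-term timetable. Friesen, Sander, Büsing, Nachtigall and Nießen showed that a cheapest expansion of an arborescence can be found in polynomial time if all departure times are fixed. We determine how much capacity has to be conceded when the trains have departure windows instead.

We consider arborescences in which all trains start at the root and do not wait, without headway, connection or VIA-node constraints. For an instance of size $n$ with $s$ timetable scenarios, a polynomial-time algorithm finds an expansion that costs at most $n$ times the optimum and whose capacities are exceeded by $O(\sqrt s\log^{3/2}n)$ trains per time interval.

Our main result is that this overload is optimal up to a constant factor for $1\le s\le n^{1/4}$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. With a sufficiently small multiple of it, no finite approximation ratio for the costs is attainable in polynomial time, even on a directed path. In the same range of $s$, and without any complexity assumption, the linear relaxation can underestimate the necessary capacity by the same order.

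**Keywords:** Railway Network Design, Timetabling, Robust Optimization, Hardness of Approximation, Discrepancy

## 1 Introduction

In timetable-based planning, a railway company first drafts the services it wants to run and then decides which lines to expand. Such a draft rarely fixes every departure. It gives each train a window, and it may contain several scenarios for the future demand. As exact models for this task are hard to solve, it is natural to ask how large a capacity reserve makes efficient planning possible.

In [9], Friesen et al. model this network design problem on a time-expanded network. The capacity of a line bounds the number of trains entering it within any time interval of a given length. They prove that the problem is NP-hard in general and polynomially solvable on arborescences with fixed departure times. For variable departure times, they point to the NP-hardness of interval selection [7]. This concerns exact solutions only. It leaves open whether, for example, one additional train per interval restores tractability.

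Related scheduling problems have mostly been studied with other objectives. Adler et al. [2] maximize the number of messages that cross a line within their time windows. Dressler and Skutella [8] approximate fractional flows over time under capacities that are aggregated over intervals. Bhaskar et al. [4] minimize the makespan of trains under a headway. The hardness of precolouring extension on interval graphs, due to Biró et al. [5], shows that exact feasibility is hard on a path if the trains have different origins. We know of no earlier lower bound on the necessary reserve that grows with the instance.

Our methods come from discrepancy theory. Nikolov [13] shows that any $n$ points in the plane can be two-coloured with imbalance $O(\log^{3/2}n)$ in every axis-parallel rectangle. Recently, Wei [16] proved that random points attain this order. Wengiel [17] and Lei [11] extend this to higher dimensions, and Lei also allows the deletion of a small fraction of the points. These results are extremal rather than computational. For general set systems, Charikar et al. [6] obtain tight hardness by combining many copies of a set splitting instance through a matrix of large discrepancy. We follow this amplification strategy, but have to realize it with nested routes and consecutive time steps.

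In this paper, we treat arborescences with a common origin and without waiting, headways, connections or VIA-nodes. We show that a reserve of order $\sqrt s\log^{3/2}n$ is sufficient for a polynomial-time approximation of the costs (Theorem 1). For $s\le n^{1/4}$ it is also necessary, unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem 2). Thus the losses caused by the windows and by the scenarios multiply. The upper bound adapts Nikolov's argument. The lower bound is our main contribution.

Section 2 defines the problem. Section 3 gives the linear relaxation and the upper bound, and Section 4 proves the lower bound. Section 5 lists the remaining questions.

## 2 Problem definition and notation

We use the following special case of the robust model of [9], and call its instances *rooted*.

The network is an arborescence with arc set $E$. An arc $e$ has a travelling time, a capacity $c_e$, and an additional capacity $\tilde c_e$ that can be bought at cost $k_e\ge0$. A *plan* is a set $B\subseteq E$ of expanded arcs. We write $c_e(B)=c_e+\tilde c_e$ for $e\in B$ and $c_e(B)=c_e$ otherwise.

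Each train $v\in V$ starts at the root and has a destination, an earliest departure and a latest arrival. As in [9], trains do not wait on their way. All minimum headway times are zero, and there are no connections or VIA-nodes. Hence the only decision for $v$ is its departure time, which is taken from a nonempty interval $W_v$ of time steps.

The *scenarios* are subsets $V_1,\dots,V_s$ of $V$. A train may belong to several scenarios and then has the same departure time in all of them. The case $s=1$ is the deterministic problem.

Capacities refer to intervals of $\tilde t$ consecutive time steps. All trains that use $e$ enter it equally long after their departure, so we can count departures instead. For such an interval $I$, the *load* of $(e,\sigma,I)$ is the number of trains in $V_\sigma$ that use $e$ and depart in $I$.

**Definition 1.** The *overload* of a plan $B$ is the smallest integer $g\ge0$ for which the departure times can be chosen such that every $(e,\sigma,I)$ has load at most $c_e(B)+g$. By $\mathrm{OPT}$ we denote the least cost of a plan with overload $0$, or $\infty$ if there is none.

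The *size* $n\ge2$ of an instance is the largest of the numbers of arcs, trains, time steps and scenarios. The time steps are listed explicitly, as in a time-expanded network. We write $[N]=\{1,\dots,N\}$, and $\log$ has base $2$.

For a finite family of points $p=(x_p,y_p)$ with real weights $w_p$, let
$$\|w\|_*=\max_{X,Y}\Big|\sum_{p:\ x_p\le X,\ y_p\le Y}w_p\Big| .$$
This is a seminorm. The total weight of any axis-parallel rectangle is at most $4\|w\|_*$ in absolute value.

## 3 Linear Programming Formulation

For a fixed plan $B$, the relaxation $\mathrm{LP}(B)$ has variables $x_{v,t}\ge0$, which are zero for $t\notin W_v$, and two kinds of constraints.

*Departure.*
$$\sum_t x_{v,t}=1\qquad\text{for all }v\in V.$$

*Capacity.*
$$\sum_{v\in V_\sigma\text{ using }e}\ \sum_{t\in I}x_{v,t}\le c_e(B)\qquad\text{for all }(e,\sigma,I).$$

### 3.1 Rounding the Relaxation

We combine the bitwise rounding of [12] with the argument of [13]. It rests on the following theorem of Banaszczyk [3], in the form of [13, Lemma 9].

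> Let $u_1,\dots,u_N$ be vectors of Euclidean norm at most $1$, and let $K$ be a symmetric convex body of standard Gaussian measure at least $1-1/(2N)$. Then signs can be chosen such that all partial sums $\pm u_1\pm\dots\pm u_j$ lie in $5K$.

**Lemma 1.** *There is a constant $C_1$ with the following property. Let $N,s\le n$ and $V_1,\dots,V_s\subseteq[N]$, and let $x$ be a nonnegative $N\times n$ matrix with row sums $1$. Then there is a $0/1$ matrix $\hat x$ with row sums $1$, which vanishes wherever $x$ does, such that for all $\sigma$, all $j$ and all intervals $I\subseteq[n]$,*
$$\Big|\sum_{v\in V_\sigma,\ v\le j}\ \sum_{t\in I}(\hat x_{v,t}-x_{v,t})\Big|\le C_1\sqrt s\,\log^{3/2}n .$$

*Proof.* Choose $q$ with $2^q\ge n^2$. Round all entries down to multiples of $2^{-q}$, and add the remainder of each row to one of its originally positive entries. This changes each sum in the statement by at most $1$.

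Let $h=\lceil\log n\rceil+1$ and consider the dyadic subintervals of $[2^{h-1}]$. Each time step lies in $h$ of them, and each interval is a disjoint union of at most $2h$. Let $a(v,t)$ be the $0/1$ vector indexed by pairs $(\sigma,J)$, with $J$ dyadic, that has a one if $v\in V_\sigma$ and $t\in J$. For every $\sigma$ and $I$ there is a $0/1$ vector $\theta_{\sigma,I}$ of norm at most $\sqrt{2h}$ such that $\langle\theta_{\sigma,I},a(v,t)\rangle$ is $1$ if $v\in V_\sigma$ and $t\in I$, and $0$ otherwise.

Put $\lambda=4\sqrt{\ln n}$. The set
$$K=\{z:\ |\langle\theta_{\sigma,I},z\rangle|\le\lambda\sqrt{2h}\ \text{ for all }\sigma,I\}$$
has Gaussian measure at least $1-2n^3e^{-\lambda^2/2}>1-1/(2n^2)$. The last bound still holds after intersecting $K$ with a large ball.

For $i=q,\dots,1$, suppose that all entries are multiples of $2^{-i}$. Each row $v$ has an even number of odd multiples, and we split their positions into pairs $\{t,t'\}$. List the at most $n^2$ vectors $a(v,t)-a(v,t')$ by increasing $v$. Their norms are at most $\sqrt{2hs}$. Apply Banaszczyk's theorem after dividing by this number, and move the amount $2^{-i}$ within each pair in the direction given by its sign.

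All entries are now nonnegative multiples of $2^{1-i}$. Row sums and zeros are preserved. Each sum in the statement has changed by at most $2^{-i}\cdot10h\lambda\sqrt s$. The total change is therefore at most $1+10h\lambda\sqrt s$. ∎

**Theorem 1.** *In a rooted instance, every plan $B$ with feasible $\mathrm{LP}(B)$ has overload at most $2C_1\sqrt s\log^{3/2}n$. A deterministic polynomial-time algorithm either certifies $\mathrm{OPT}=\infty$ or finds such a plan of cost at most $|E|\cdot\mathrm{OPT}$.*

*Proof.* Number the trains according to a depth-first order of their destinations. The trains that use a given arc are then consecutive. So every load is a difference of two sums controlled by Lemma 1, which gives the first claim.

Sort the arcs by nondecreasing cost and let $B_j$ consist of the first $j$ arcs. Return $B_j$ for the least $j\ge0$ with feasible $\mathrm{LP}(B_j)$. If there is no such $j$, then $\mathrm{OPT}=\infty$. If an optimal plan exists, let $j^*$ be the position of its last arc, with $j^*=0$ for the empty plan. Then $j\le j^*$, so each arc of $B_j$ costs at most $\mathrm{OPT}$. ∎

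The theorem computes the plan and guarantees that suitable departure times exist. To compute these as well, one can replace Banaszczyk's theorem by the randomized signing algorithm of Aden-Ali [1]. We do not need this, since our lower bound already applies to computing the plan.

## 4 Complexity

We now show that the overload in Theorem 1 has the best possible order. We reduce from the following problem.

**Definition 2.** *SetSplitting:* We are given variables with values $\pm1$ and $m$ sets of four variables each. Every variable lies in at least one and at most three sets. A set is *satisfied* if its values sum to zero.

There is a constant $\gamma>0$ for which it is NP-hard to distinguish satisfiable instances from *$\gamma$-unsatisfiable* ones, in which every assignment leaves at least $\gamma m$ sets unsatisfied. This is [15, Lemma 3.2], which builds on Guruswami [10].

**Theorem 2.** *There is a constant $c>0$ such that the following holds for every polynomial-time computable integer function $s=s(n)$ with $1\le s\le n^{1/4}$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm, even a randomized one, distinguishes the following two cases for rooted instances of size $n$ with $s$ scenarios:*

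1. *The empty plan has overload $0$.*
2. *The empty plan has overload greater than $c\sqrt s\log^{3/2}n$.*

*This holds even if the network is a directed path with unit travelling times and all numbers in the input are at most $n$.*

Section 4.1 provides two random objects that turn many small errors into one large error. Section 4.2 uses them to encode SetSplitting by points in the plane. Section 4.3 turns these points into trains.

### 4.1 Amplifying Errors

The first lemma extends Wei's theorem [16] from colourings to real weights that are not concentrated on few points. We need this generality for the scenarios. We claim no novelty for the scheme of the proof, which reveals one coordinate digit by digit and tracks an oscillation potential. To our knowledge it is that of [16], and the use of oscillations goes back to Schmidt [14].

**Lemma 2.** *For every $\alpha\in(0,1]$ there are $\kappa,c_2\in(0,1)$ such that the following holds for all large $L$ and $D=\lfloor\kappa L\rfloor4^L$. In time polynomial in $D$ one can sample a permutation $\pi$ of $[D]$ such that, with probability at least $9/10$, all weights $w\in\mathbb R^D$ on the points $(i,\pi(i))$ satisfy*
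$$\|w\|_1\ge\alpha\sqrt D\,\|w\|_2\quad\Longrightarrow\quad\|w\|_*\ge c_2L^{3/2}\,\|w\|_1/D .$$

*Proof.* Put $\beta=40960/\alpha^2$ and $a=\alpha/(736\sqrt\beta)$. For $\varepsilon\in(0,\alpha/2]$ let
$$H=\lceil1+\ln(14/\varepsilon)\rceil,\qquad\kappa=\frac{a^2}{144H},\qquad c_2=\frac{a^2}{100\sqrt H}.$$
As $\varepsilon\sqrt H\to0$ for $\varepsilon\to0$, we can fix $\varepsilon$ with $6C_1\varepsilon\le c_2$. Write $\mu=\lfloor\kappa L\rfloor$, so that $D=\mu4^L$.

Give each $i\in[D]$ a string of $L$ independent uniform digits from $\{0,1,2,3\}$. Let $\pi(i)$ be the lexicographic rank of this string, with ties broken by $i$.

We first treat the weights in
$$\mathcal N=\{w\in(\varepsilon\mathbb Z)^D:\ \|w\|_2^2\le4D,\ \|w\|_1\ge\alpha D/2\}.$$
Each of them has $\|w\|_1\le2D$. Hence
$$|\mathcal N|\le e^D\Big(\sum_{z\in\mathbb Z}e^{-\varepsilon|z|/2}\Big)^D\le(14/\varepsilon)^D\le e^{(H-1)D}.$$

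*The potential.* Fix $w\in\mathcal N$. At level $\ell$, divide $[D]$ into *blocks* of $\mu4^\ell$ consecutive indices, and $[0,1)$ into *strips* of length $4^{-\ell}$. The first $\ell$ digits of $i$ select a strip. Let $F_\ell^i(y)$ be the fraction of that strip that lies below $y$. Define
$$\varphi_\ell(x,y)=\sum_{i\le x}w_iF^i_\ell(y),\qquad\Psi_\ell=4^{\ell-L}\sum_J\int_0^1\operatorname{osc}_J\varphi_\ell(\cdot,y)\,dy .$$
Here $J$ runs over the blocks of level $\ell$, and $\operatorname{osc}_J$ is the maximum minus the minimum on $J$.

The function $\varphi_L(x,\cdot)$ interpolates linearly between sums that occur in the definition of $\|w\|_*$. Thus $\Psi_L\le2\|w\|_*$. Clearly $\Psi_0\ge0$.

*The expected gain.* For $\ell<L$, let $\mathbb E_\ell$ be the expectation given the first $\ell$ digits of all indices. A *cell* of level $\ell$ is the set of indices in one block that select the same strip. A block $J$ of level $\ell+1$ consists of four consecutive blocks $J_0,\dots,J_3$ of level $\ell$. We call the cells in $J_1$ and $J_2$ *inner*.

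Fix $y$, put $f=\varphi_{\ell+1}(\cdot,y)$, and let $m_j$ be the mean of the maximum and the minimum of $f$ on $J_j$. Then
$$\operatorname{osc}_Jf\ge\tfrac12(\operatorname{osc}_{J_0}f+\operatorname{osc}_{J_2}f)+|m_2-m_0|,$$
and likewise for $J_1$ and $J_3$. Averaging gives
$$\operatorname{osc}_Jf\ge\tfrac14\sum_{j=0}^3\operatorname{osc}_{J_j}f+\tfrac12|m_2-m_0|+\tfrac12|m_3-m_1|.\tag{1}$$
Since $\mathbb E_\ell f=\varphi_\ell(\cdot,y)$, convexity yields $\mathbb E_\ell\operatorname{osc}_{J_j}f\ge\operatorname{osc}_{J_j}\varphi_\ell(\cdot,y)$.

Now let $y$ lie in the middle half of a strip of level $\ell$, and let $Z$ be the cell of this strip in $J_1$. The difference $m_2-m_0$ is the sum of $S=\sum_{i\in Z}w_iF^i_{\ell+1}(y)$ and a term that does not depend on the new digits in $Z$. For an independent copy $S'$ of $S$, the triangle inequality gives $\mathbb E_\ell|m_2-m_0|\ge\frac12\mathbb E_\ell|S-S'|$.

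We have $S-S'=\sum_{i\in Z}w_i\Delta_i$ with independent symmetric $\Delta_i$. The new digit $0$ gives $F^i_{\ell+1}(y)=1$ and the digit $3$ gives $F^i_{\ell+1}(y)=0$, so $\mathbb E_\ell|\Delta_i|\ge1/8$. By Khintchine's inequality, applied conditionally on the $|\Delta_i|$, and by convexity of the norm,
$$\mathbb E_\ell|m_2-m_0|\ge\frac1{2\sqrt2}\,\mathbb E_\ell\Big(\sum_{i\in Z}w_i^2\Delta_i^2\Big)^{1/2}\ge\frac{\|w|_Z\|_2}{23}.$$
The same argument applies to $m_3-m_1$ and the cell in $J_2$. The middle half of a strip has length $4^{-\ell}/2$, so integrating (1) gives
$$\mathbb E_\ell\Psi_{\ell+1}\ge\Psi_\ell+G_\ell,\qquad G_\ell=\frac{\mu}{23D}\sum_{Z\text{ inner of level }\ell}\|w|_Z\|_2.\tag{2}$$

*The total gain.* A uniformly chosen index lies in an inner cell with probability $1/2$, independently for the $L$ levels. By Chebyshev's inequality, at most $4D/L$ indices do so at fewer than $L/4$ levels.

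Call a cell *heavy* if it has more than $\beta\mu$ elements. The cell of a given index has expected size at most $2\mu$, so it is heavy with probability at most $2/\beta$. We apply Markov's inequality twice more. With probability at least $19/20$, at most $320D/\beta$ indices lie in heavy cells at more than $L/8$ levels. This event does not depend on $w$.

On this event, and for large $L$, all but $\alpha^2D/64$ indices lie in an inner cell that is not heavy at $L/8$ levels or more. By Cauchy–Schwarz, the exceptional indices contribute at most $\alpha D/4$ to $\|w\|_1$. A cell that is not heavy satisfies $\|w|_Z\|_2\ge\|w|_Z\|_1/\sqrt{\beta\mu}$. Therefore every $w\in\mathcal N$ has
$$\sum_{\ell<L}G_\ell\ge\frac{\mu}{23D\sqrt{\beta\mu}}\cdot\frac{\alpha D}4\cdot\frac L8=aL\sqrt\mu.\tag{3}$$

*The fluctuations.* Changing digit $\ell+1$ of index $i$ affects the oscillation of $\varphi_{\ell+1}(\cdot,y)$ only on the block containing $i$, only for $y$ in one strip of level $\ell$, and by at most $|w_i|$. So it changes $\Psi_{\ell+1}$ by at most $4\mu|w_i|/D$.

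Reveal the digits one at a time, level by level. Then $R=\sum_{\ell<L}(\Psi_{\ell+1}-\mathbb E_\ell\Psi_{\ell+1})$ is a sum of martingale differences whose squared ranges add up to at most $64\mu^2L/D$. By the Azuma–Hoeffding inequality,
$$\Pr\big[R<-6\mu\sqrt{LH}\big]\le e^{-HD}.$$
We take a union bound over $\mathcal N$ and use (2) and (3). With probability at least $19/20-e^{-D}\ge9/10$, all $w\in\mathcal N$ satisfy
$$2\|w\|_*\ge\Psi_L\ge aL\sqrt\mu-6\mu\sqrt{LH}\ge\tfrac12aL\sqrt\mu\ge4c_2L^{3/2}.$$
The last two steps use $\mu=\lfloor\kappa L\rfloor$ and that $L$ is large.

*Real weights.* Let $w\ne0$ satisfy the hypothesis of the lemma, scaled such that $\|w\|_2^2=D$. Then $\alpha D\le\|w\|_1\le D$.

Apply Lemma 1 with $s=1$ and $n=D+1$. Row $i$ has the fractional part of $w_i/\varepsilon$ in column $\pi(i)$ and the rest in column $D+1$. This rounds $w$ to some $w'\in(\varepsilon\mathbb Z)^D$ with $|w'_i-w_i|\le\varepsilon$ for all $i$ and
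$$\|w'-w\|_*\le\varepsilon C_1(3L)^{3/2}\le c_2L^{3/2}.$$
As $w'\in\mathcal N$, we obtain $\|w\|_*\ge c_2L^{3/2}\ge c_2L^{3/2}\|w\|_1/D$. ∎

The second object is a standard random sign matrix. It will define the scenarios.

**Lemma 3.** *Let $s\ge1$ and $r=\max\{1,\lfloor s/1000\rfloor\}$. One can sample in polynomial time a matrix $A\in\{\pm1\}^{s\times r}$ whose first row is all ones such that, with probability at least $9/10$, all $d\in\{-4,\dots,4\}^r$ satisfy*
$$\|Ad\|_1\ge\frac s{16}\|d\|_2\qquad\text{and}\qquad\|Ad\|_2^2\le4s\|d\|_2^2 .$$

*Proof.* For $r=1$, take the all-ones column. Otherwise $s\ge2000$, and we start with independent uniform signs. Fix $d\ne0$ and let $X$ be an entry of $Ad/\|d\|_2$. We have $\mathbb EX^2=1$, and the even moments of $X$ are at most those of a standard Gaussian.

By the Paley–Zygmund inequality, $\Pr[|X|\ge1/2]\ge3/16$. By Hoeffding's inequality, at least $s/8$ entries are this large, except with probability $e^{-s/128}$. This gives the first bound. Since $\mathbb Ee^{X^2/4}\le\sqrt2$, the second bound fails with probability at most $(\sqrt2/e)^s$.

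The total failure probability is at most $2\cdot9^re^{-s/128}<1/10$. Finally, negating columns preserves both properties, so we can make the first row positive. ∎

### 4.2 From Set Splitting to Points

Fix a SetSplitting instance. Put $\delta=\gamma/30$ and $\alpha=\delta/256$, and sample $\pi$ and $A$ as in Lemmas 2 and 3.

*Base elements.* Number the sets containing a variable $u$ by the residues modulo their number. If $S$ is set number $o$ of $u$, we create three elements with the labels
$$p^+_{uS}:(u,o,S,+),\qquad p^-_{uS}:(u,o+1,S,-),\qquad q_{uS}:(u,o,S,\omega_{uS}).$$
Here $\omega_{uS}=+$ for two of the variables of $S$ and $\omega_{uS}=-$ for the other two. The elements $p^\pm_{uS}$ form the set $P^0$ and the elements $q_{uS}$ form $Q^0$.

The labels $(u,o,S,\omega)$ define three partitions of $P^0\cup Q^0$ into *groups*:

- type 1: elements with the same $(u,o)$;
- type 2: elements with the same $(u,S)$;
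- type 3: elements with the same $(S,\omega)$.

There are $10m$ groups. Each contains at most four elements of $P^0$, and exactly half as many of $Q^0$ as of $P^0$.

*Points.* For an index $z=(i,j)\in[D]\times[r]$, put $\xi(z)=(i,j)$ and $\eta(z)=(\pi(i),j)$. Each of these pairs determines $z$. For every base element with label $(u,o,S,\omega)$ and every triple $(z_1,z_2,z_3)$ of indices, we create a point with the coordinates
$$x=\big(\xi(z_3),\,u,\,\xi(z_2),\,o,\,\xi(z_1)\big),\qquad y=\big(\eta(z_1),\,S,\,\eta(z_2),\,\omega,\,\eta(z_3)\big).$$
Tuples are ordered lexicographically, with arbitrary fixed orders on the label entries. Let $P$ and $Q$ be the families of points that arise from $P^0$ and $Q^0$.

*Scenarios.* Write $z_h=(i_h,j_h)$. For $\sigma\in[s]$, let $P_\sigma\subseteq P$ and $Q_\sigma\subseteq Q$ consist of the points with
$$A_{\sigma j_1}A_{\sigma j_2}A_{\sigma j_3}=1.$$
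In particular, $P_1=P$ and $Q_1=Q$. For a colouring $\chi:P\to\{\pm1\}$, let $\chi_\sigma$ be its restriction to $P_\sigma$.

**Lemma 4.** *Let $C_0=288$.*

*(a) For each $\sigma$, the weights $1$ on $P_\sigma$ and $-2$ on $Q_\sigma$ have $\|\cdot\|_*\le C_0$.*

*(b) If the instance is satisfiable, some colouring has $\|\chi_\sigma\|_*\le C_0$ for all $\sigma$.*

*(c) If the instance is $\gamma$-unsatisfiable and $\pi$ and $A$ have the properties of Lemmas 2 and 3, then every colouring has*
$$\max_\sigma\|\chi_\sigma\|_*\ge\frac{c_2\delta}{384}\sqrt r\,L^{3/2}.$$

*Proof.* Let $f:P^0\cup Q^0\to[-2,2]$ have sum zero on every group. Give each point of $P_\sigma\cup Q_\sigma$ the value of its base element. We claim that these weights have $\|\cdot\|_*\le C_0$.

For a five-tuple $X$, split $\{x\le X\}$ into five parts according to the first position $l$ at which $x$ differs from $X$. The case $x=X$ is included in $l=5$. Split $\{y\le Y\}$ in the same way by a position $l'$. Each of the 25 resulting pieces is the product of a set of base elements and a set of triples. The set of base elements is a union of groups

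- of type 1 if $l'=1$,
- of type 3 if $l=1$,
- of type 2 if $l,l'\le3$.

These pieces have weight zero. In each of the other twelve pieces, either $l\ge4$ and $l'\ge2$, or $l\ge2$ and $l'\ge4$. Then $z_1,z_2,z_3$ are all fixed, and so is $u$ or $S$. Such a piece has at most twelve points. The total weight is thus at most $12\cdot12\cdot2=C_0$ in absolute value, which proves the claim.

For (a), take $f=1$ on $P^0$ and $f=-2$ on $Q^0$. For (b), let $f(p^\pm_{uS})$ be $\pm$ the value of $u$ in a satisfying assignment, and let $f=0$ on $Q^0$.

For (c), first consider any colouring of $P^0$. If all groups of types 1 and 2 that belong to $u$ have colour sum zero, then all elements $p^+_{uS}$ have the same colour. Assign this colour to $u$, and assign the other variables arbitrarily. For each unsatisfied set $S$, either the group $(S,+)$ or a group of one of its variables has a nonzero sum. A group accounts for at most three sets. So at least $\gamma m/3$ groups, which is a $\delta$-fraction of all groups, have a nonzero sum.

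Now let $\chi$ be a colouring of $P$. It induces a colouring of $P^0$ for every triple. Hence at least a $\delta$-fraction of all pairs of a group and a triple have a nonzero sum. Partition these pairs into classes of size $Dr$ by fixing the group, say of type $h$, and the two indices other than $z_h$. In some class, at least $\delta Dr$ sums are nonzero.

Let $d_{ij}\in\{-4,\dots,4\}$ be the sum for $z_h=(i,j)$ in this class. Put $d_i=(d_{i1},\dots,d_{ir})$, and define $w^\sigma\in\mathbb R^D$ by $w^\sigma_i=(Ad_i)_\sigma$. Lemma 3 gives
$$\frac1s\sum_\sigma\|w^\sigma\|_1\ge\frac1{16}\sum_i\|d_i\|_2\ge\frac{\delta D\sqrt r}{16},\qquad\frac1s\sum_\sigma\|w^\sigma\|_2^2\le64Dr .$$
Consequently, some $\sigma$ satisfies
$$\|w^\sigma\|_1-\alpha\sqrt D\,\|w^\sigma\|_2\ge\Big(\frac\delta{16}-8\alpha\Big)D\sqrt r=\frac{\delta D\sqrt r}{32}.$$
By Lemma 2, there is a set $U=\{i:i\le X,\ \pi(i)\le Y\}$ with
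$$\Big|\sum_{i\in U}w_i^\sigma\Big|\ge\frac{c_2\delta}{32}\sqrt r\,L^{3/2}.\tag{4}$$

The points of our class with $i_h\in U$ are exactly the points in one rectangle. Indeed, the class is described by fixing the entries of $x$ before $\xi(z_h)$ and the entries of $y$ before $\eta(z_h)$. The condition $i_h\in U$ then reads $\xi(z_h)\le(X,r)$ and $\eta(z_h)\le(Y,r)$.

On this rectangle, $\chi_1$ has the sum $\sum_{i\in U}w^1_i$. The sum of $\chi_\sigma$ is $\frac12\sum_{i\in U}(w_i^1\pm w_i^\sigma)$, where the sign is determined by the two fixed indices. So the left side of (4) is at most $8\|\chi_\sigma\|_*+4\|\chi_1\|_*$, and (c) follows. ∎

### 4.3 From Points to a Timetable on a Path

A point has two possible colours, whereas a train may depart anywhere in its window. We use nested windows, for which the intermediate times turn out to be of no help.

Replace the coordinates by their ranks, keeping ties, so that all points lie in $[M]^2$ with $M=12m(Dr)^3$. Let $P_\sigma(X,Y)$ and $Q_\sigma(X,Y)$ count the points with $x\le X$ and $y\le Y$. Let $\chi_\sigma(X,Y)$ be the corresponding colour sum.

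*Network.* The network is a path with the arcs $e_M,\dots,e_1$, in this order from the root, and unit travelling times. We set $\tilde t=2M$. The arc $e_X$ has capacity $2Q_1(X,M)+3C_0$.

*Trains.* A train that belongs to a point $(x,y)$ runs over $e_M,\dots,e_x$. It thus uses $e_X$ if and only if $x\le X$.

- A point of $P$ yields one *flexible* train with the window $[2M+y,\,4M+1-y]$. It is in scenario $\sigma$ if the point is in $P_\sigma$.
- A point of $Q$ yields four trains with the fixed departures $y$, $2M+1-y$, $4M+y$ and $6M+1-y$. They are in all scenarios.
- A point of $Q$ also yields two trains with the fixed departures $2M+y$ and $4M+1-y$. They are in scenario $\sigma$ if the point is not in $Q_\sigma$. They are omitted if there is no such scenario.

**Lemma 5.** *(a) The relaxation $\mathrm{LP}(\emptyset)$ is feasible.*

*(b) If some colouring has $\|\chi_\sigma\|_*\le C_0$ for all $\sigma$, the empty plan has overload $0$.*

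*(c) If the empty plan has overload $g$, some colouring has $\|\chi_\sigma\|_*\le2g+9C_0$ for all $\sigma$.*

*Proof.* Consider any departure times. Colour a point of $P$ with $+1$ if its train departs by time $3M$, and with $-1$ otherwise.

Fix an arc $e_X$ and a scenario $\sigma$. Put $R(Y)=P_\sigma(X,Y)-2Q_\sigma(X,Y)$, so that $|R(Y)|\le C_0$ by Lemma 4(a). For $0\le\rho\le2M$, we count the following trains on $e_X$:

- $a(\rho)$ is the number of flexible trains of scenario $\sigma$ that depart by time $2M+\rho$;
- $b(\rho)$ is the number of trains of points in $Q_\sigma$ that depart by time $\rho$.

Let $\Delta(\rho)=a(\rho)-b(\rho)$.

Only the intervals inside $[1,6M]$ matter. In each of them, a point of $Q\setminus Q_\sigma$ has exactly two departures. The loads are therefore
$$\begin{aligned}&2Q_1(X,M)+\Delta(\rho)&&\text{for }I=[\rho+1,\ \rho+2M],\\&2Q_1(X,M)+R(M)-\Delta(\rho)&&\text{for }I=[2M+\rho+1,\ 4M+\rho].\end{aligned}\tag{5}$$

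Let $0\le Y\le M$. A flexible train that departs by time $2M+Y$ has $y\le Y$ and colour $+1$. One that departs after time $4M-Y$ has $y\le Y$ and colour $-1$. Moreover, $b(Y)=Q_\sigma(X,Y)$ and $b(2M-Y)=2Q_\sigma(X,M)-Q_\sigma(X,Y)$. It follows that
$$\Delta(Y)\le\frac{\chi_\sigma(X,Y)+R(Y)}2,\qquad\Delta(2M-Y)\ge R(M)+\frac{\chi_\sigma(X,Y)-R(Y)}2.\tag{6}$$
Both inequalities are equalities if every flexible train departs at an end of its window.

For (b), let the trains of colour $+1$ depart as early as possible and the others as late as possible. Then (6) gives $|\Delta(\rho)|\le2C_0$ for all $\rho$. By (5), all capacities are respected.

For (a), place one half of each flexible train at either end of its window. The fractional loads satisfy (5), and (6) holds with equality and $\chi_\sigma=0$. The same estimate applies.

For (c), take departure times that attain overload $g$. By (5), $-g-4C_0\le\Delta(\rho)\le g+3C_0$ for all $\rho$. The first inequality of (6) gives $\chi_\sigma(X,Y)\ge-2g-9C_0$. The second gives $\chi_\sigma(X,Y)\le2g+9C_0$. ∎

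*Proof of Theorem 2.* Given a SetSplitting instance, let $n$ be the maximum of $m^{20}$ and a sufficiently large constant. Put $s=s(n)$ and $L=\lfloor(\log n)/50\rfloor$. Then $D\le n^{1/20}$ and $r\le n^{1/4}$, so $M\le12n^{19/20}$. The construction has $M$ arcs and fewer than $3M$ trains, and it needs at most $8M$ time steps. We append unused time steps until the size is exactly $n$. All of this takes polynomial time.

If the instance is satisfiable, the empty plan has overload $0$ by Lemmas 4(b) and 5(b).

Suppose that it is $\gamma$-unsatisfiable. With probability at least $4/5$, both $\pi$ and $A$ have the required properties. By Lemmas 4(c) and 5(c), the overload $g$ of the empty plan then satisfies
$$2g+9C_0\ge\frac{c_2\delta}{384}\sqrt r\,L^{3/2}.\tag{7}$$
Since $r\ge s/2000$ and $n$ is large, this gives $g>c\sqrt s\log^{3/2}n$ for an absolute constant $c>0$.

An algorithm that distinguishes the two cases would therefore solve an NP-hard problem in randomized polynomial time with bounded error. ∎

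### 4.4 Consequences for Network Design

**Corollary 1.** *The following statements hold for rooted instances on directed paths.*

*(a) Let $s(n)$ be as in Theorem 2. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm returns, whenever $\mathrm{OPT}<\infty$, a plan with overload at most $c\sqrt s\log^{3/2}n$ and cost within any finite factor of $\mathrm{OPT}$.*

*(b) For all large $n$ and all $1\le s\le n^{1/4}$, there is an instance of size $n$ with $s$ scenarios in which $\mathrm{LP}(\emptyset)$ is feasible but the empty plan has overload greater than $c\sqrt s\log^{3/2}n$.*

*(c) For every constant $g$, it is NP-hard under deterministic reductions to distinguish whether the empty plan has overload $0$ or overload greater than $g$, even with one scenario.*

*Proof.* For (a), give every arc of the construction cost $1$ and additional capacity $n$, so that $\mathrm{OPT}<\infty$. In the first case of Theorem 2, the algorithm must return the empty plan. In the second case, it must not.

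For (b), apply the construction to one fixed $\gamma$-unsatisfiable instance, and use Lemma 5(a) and (7).

For (c), take $s=r=1$ and a constant $L$ so large that (7) forces an overload greater than $g$. Lemmas 4 and 5 hold for this $L$ regardless of $m$. A permutation with the property of Lemma 2 has constant size and can be built into the reduction. ∎

## 5 Conclusion and Outlook

We have determined how far the polynomial algorithm for arborescences extends to departure windows, for trains with a common origin and without waiting, headways, connections or VIA-nodes. For $1\le s\le n^{1/4}$ scenarios, the worst-case additive gap of the linear relaxation is $\Theta(\sqrt s\log^{3/2}n)$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time method approximates the costs with an overload of smaller order.

The lower bound carries over to every more general model. Our upper bound uses the common origin, and we do not know whether the same order suffices for arbitrary origins. We have also not tried to optimize the cost factor $|E|$. Finally, the capacities in our hard instances grow polynomially with $n$. It remains open which overload is needed when all capacities are small.
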